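\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Universality and Saturation of Multivariate Fields of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multivariate fields of experts of Ducotterd and Unser penalize groups of $d$ filter responses by a difference of two Moreau envelopes of the $\ell_\infty$-norm. Two matrix constraints keep every expert nonnegative, so that experts cannot cancel each other. We ask which priors remain within reach. We prove that the model is universal as $d$ grows: on bounded sets, it approximates every continuous, even, nonnegative function of $N$ features that vanishes at the origin. Yet no fixed $d$ is universal, even for two features and an unlimited number of experts. For localized targets with a smooth square root, the best error is exactly of order $d^{-2}$. The same rate holds per pixel for image regularizers, whatever the size of their filters. The obstruction is due to the spectral constraint of the model: if one only requires the experts to be nonnegative, then $N+3$ channels are universal. The $\ell_2$-based variant is not universal even as $d\to\infty$.
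\end{abstract}

\section{Introduction}

Variational methods estimate an image $\mathbf x\in\R^n$ from data $\mathbf y\approx\mathbf{Hx}$ by minimizing
\begin{equation}
\tfrac12\|\mathbf{Hx}-\mathbf y\|_2^2+\lambda R(\mathbf x).
\end{equation}
When $R$ is learned, its architecture limits the priors that training can produce. Ducotterd and Unser \cite{mfoe} proposed the multivariate fields of experts (MFoE)
\begin{equation}\label{eq:mfoe}
R(\mathbf x)=\sum_{k=1}^K\sum_{i=1}^n\psi_k\big((\mathbf W_k\mathbf x)_i\big),\qquad
\psi_k(z)=\mu_k\rho_{\mu_k}(z)-\mu_k\rho_{\tau_k\mu_k}(Q_kz).
\end{equation}
Here, $(\mathbf W_k\mathbf x)_i\in\R^d$ collects $d$ filter responses at pixel $i$, and $\rho_\mu$ is the Moreau envelope of the $\ell_\infty$-norm. They show that the constraints $\|Q_k\|_\infty\le1$ and $\|Q_k\|_2^2<\tau_k$ make $\psi_k$ nonnegative, with its only zero at the origin and a nonexpansive gradient \cite[Theorem 1]{mfoe}.

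We study the converse question: \emph{Can every even, nonnegative local prior that vanishes at zero be assembled from such potentials, and how large must the groups be?} The usual universality arguments do not apply, since the model has no biases and all its terms have the same sign. One might also expect the group size to stop mattering once it exceeds the number of features on which the prior depends. This turns out to be false. We obtain the following results.

\begin{itemize}
\item \textbf{Universality:} Every continuous prior of this kind on $N$ features can be approximated as $d\to\infty$. If its square root is smooth, the error is $O((d-N)^{-2})$, with no other dependence on $N$.
\item \textbf{Sharp Saturation:} Already for $N=2$, every localized prior has an error of at least a constant times $d^{-2}$. A fixed group size is universal if and only if $N=1$ and $d\ge3$.
\item \textbf{Role of the Design Choices:} Universality is lost with the $\ell_2$-norm. Saturation disappears if the spectral constraint is replaced by the nonnegativity of the experts.
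\end{itemize}

\section{Related Work}

Fields of experts \cite{roth} and their spline-based successors \cite{wcrr} are sums of ridge functions. With arbitrary signed profiles, such sums are dense in the continuous functions on compact sets \cite{pinkus}. The same is true of the difference of two maxout units \cite{maxout}, or of two log-sum-exp units \cite{lse}, as the number of affine pieces grows. These results use biases and choose the positive and negative parts independently. In \eqref{eq:mfoe}, the subtracted term is tied to the first one, as in the generalized minimax-concave penalty \cite{gmc}. The MFoE construction has since been adopted in electrocardiographic imaging \cite{haas}.

The closest results concern homogeneous regularizers. Unser and Ducotterd \cite{poly} show that functions of the form $\|Wx\|_\infty$ approximate every norm, which is the theoretical reason given in \cite{mfoe} for the choice of the $\ell_\infty$-norm. Unser \cite{quasi} removes convexity and obtains sharp rates for the approximation of quasi-norms by conic splines. In both works, the target is homogeneous, so that only an angular profile has to be reproduced. Our targets are arbitrary along each ray, and this radial freedom is the source of the saturation. We are not aware of an earlier universality theorem or lower bound for the constrained potentials \eqref{eq:mfoe} with general targets.

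The nonnegativity of $\psi_k$ is an interpolation inequality for the couple $(\ell_2,\ell_\infty)$. Converses of such inequalities, for a single vector and up to a constant, are classical \cite{lorentz,cwikel}. Our lower bound instead requires an analysis of near-equality on a whole subspace. For this, we adapt two standard ideas from the theory of Schr\"odinger operators: the ground-state substitution and the contraction property of Dirichlet forms \cite{davies}. The upper bound uses the Prouhet--Tarry--Escott pair $\{4,1,1\}$, $\{3,3,0\}$ and iterated convolutions in the style of Rvachev \cite{rvachev}. No theorem of these works is needed in our proofs.

\section{Description of the Model}

\subsection{Notations and Definitions}

We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. Matrix norms are induced norms. For $r\ge0$, the clipping $P_r(t)=\max(-r,\min(t,r))$ and the soft threshold $S_r(t)=t-P_r(t)$ act on vectors componentwise. The Moreau envelope is
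\begin{equation}\label{eq:rho}
\rho_\mu(z)=\min_{y}\Big(\|y\|_\infty+\frac{|y-z|^2}{2\mu}\Big)=\min_{r\ge0}\Big(r+\frac{|S_rz|^2}{2\mu}\Big)=\max_{\|y\|_1\le1}\Big(\langle y,z\rangle-\frac\mu2|y|^2\Big).
\end{equation}

Let $x\in\R^N$ be a vector of local features, such as a patch or a discrete gradient. An \emph{expert of size $d$} is a function
\begin{equation}\label{eq:expert}
\psi(x)=\rho_1(Wx)-\rho_\tau(QWx),\qquad \|Q\|_\infty\le1,\quad\|Q\|_2^2\le\tau,
\end{equation}
with $W\in\R^{d\times N}$, $Q\in\R^{d\times d}$, and $\tau>0$. We denote by $\mathcal C_{N,d}$ the cone of finite nonnegative combinations of these experts. It grows with $d$ by zero padding. Since $\rho_{\tau\mu}(z)=\mu\rho_\tau(z/\mu)$, the parameters $\mu_k$ and $\lambda$ only provide the weights of the combination. Any weights can be realized with a filter bank of unit spectral norm, as required in \cite{mfoe}. By continuity in $\tau$, it makes no difference to approximation whether the last inequality in \eqref{eq:expert} is strict.

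A \emph{target} is a continuous even function $f\colon\R^N\to[0,\infty)$ with $f(0)=0$. Every uniform limit of elements of $\mathcal C_{N,d}$ has these properties. We set
\begin{equation}
\err_d(f)=\inf_{F\in\mathcal C_{N,d}}\ \sup_{x\in\mathbb B}|F(x)-f(x)|.
\end{equation}
The number of experts and the magnitude of their parameters are unrestricted.

\subsection{Behavior Along Rays}\label{sec:rays}

For an expert \eqref{eq:expert} and $u\in\R^N$, we define
\begin{equation}
D(u,r)=|S_rWu|^2-\tau^{-1}|S_rQWu|^2,\qquad\Gamma(u,r)=\|S_rWu\|_1,\qquad M(u,r)=\#\{i:|(Wu)_i|>r\}.
\end{equation}
The defect $D$ is nonnegative, because $|S_rz|$ is the distance from $z$ to a cube that $Q$ maps into itself. For $s>0$, \eqref{eq:rho} gives
\begin{equation}
h_u(s):=s^2\psi(u/s)=\min_{r\ge0}\Big(sr+\frac{|S_rWu|^2}2\Big)-\min_{r\ge0}\Big(sr+\frac{|S_rQWu|^2}{2\tau}\Big).
\end{equation}
The two minimizers $\theta_u(s)$ and $\tilde\theta_u(s)$ are unique, continuous, piecewise linear, and nonincreasing. The first vanishes for $s\ge\|Wu\|_1$ and otherwise solves $\Gamma(u,\theta_u(s))=s$. Where it is positive, its slope is $-1/M\in[-1,-1/d]$. Likewise, the slope of $\tilde\theta_u$ is at most $-\tau/d$ where $\tilde\theta_u>0$. Differentiation of the minima, and insertion of each minimizer into the other problem, yield
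\begin{equation}\label{eq:ray}
h_u'=\theta_u-\tilde\theta_u,\qquad \tfrac12D(u,\theta_u(s))\le h_u(s)\le\tfrac12D(u,\tilde\theta_u(s)).
\end{equation}

\section{Approximation of Priors}

\subsection{Universality}

Only smoothness along rays matters for the upper bound. We measure it by
$\|\phi\|_{\mathrm{rad}}=\sup\{|\partial_t^j\phi(tu)|:0\le j\le4,\ 0\le t\le2,\ |u|=1\}$.

\begin{theorem}\label{thm:upper}
\textit{For every target $f$, $\err_d(f)\to0$ as $d\to\infty$. If $\sqrt f$ is of class $C^4$ and $d\ge N+3$, then
\begin{equation}
\err_d(f)\le\frac{C\,\|\sqrt f\|_{\mathrm{rad}}^2}{(d-N)^2},
\end{equation}
where $C$ is an absolute constant.}
\end{theorem}

The construction, given in Appendix~\ref{sec:p1}, produces experts that are almost localized bumps. It spends $N-1$ channels to confine the expert to a narrow cone. Within the cone, $Q$ replaces three responses with offsets $(4,1,1)$ by two responses with offsets $(3,3)$. The sums agree and so do the sums of squares, which makes the two envelopes nearly cancel outside a short radial interval. What remains is a tail toward the origin, caused by the missing channel. With $m=d-N$, the other channels dilute this tail to the order $\frac1m-\frac1{m+1}$.

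\subsection{Saturation}

No other choice of the parameters avoids such a leak. For $0<\gamma<1/2$, let
\begin{equation}
\mathcal A_\gamma=\{x:|x|\le1-\gamma,\ |x_1|\ge\gamma\}.
\end{equation}
We call a nonzero target \emph{localized} if it is supported in some $\mathcal A_\gamma$. An example is a pair of small bumps centered at $\pm e_1/2$, which penalizes one pattern and nothing else.

\begin{theorem}\label{thm:lower}
\textit{Every expert of size $d$ on $\R^2$ satisfies
\begin{equation}\label{eq:leak}
\int_{\mathcal A_\gamma}\psi(x)\dd x\le C_\gamma\,d^2\int_{\mathbb B\setminus\mathcal A_\gamma}\psi(x)\dd x,
\end{equation}
where $C_\gamma$ depends only on $\gamma$. Consequently, for $N\ge2$ and every localized target $f$, there is $c(f)>0$ such that $\err_d(f)\ge c(f)\,d^{-2}$ for all $d\ge1$.}
\end{theorem}

The two theorems match: $\err_d(f)$ is exactly of order $d^{-2}$ for every localized target with $\sqrt f\in C^4$. Theorem~\ref{thm:lower} is proved in Appendix~\ref{sec:p2}. It covers all admissible $\tau$ and $Q$, including matrices with negative entries. The second dimension is essential, as shown by the next result, which is proved in Appendix~\ref{sec:p3}.

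\begin{theorem}\label{thm:fixed}
\textit{The equality $\err_d(f)=0$ holds for all targets on $\R^N$ if and only if $N=1$ and $d\ge3$.}
\end{theorem}

\section{Consequences for Image Regularizers}

\subsection{Arbitrary Filter Sizes}

Neither larger filters nor the summation over pixels can circumvent the saturation. Consider periodic images with $n$ pixels and even side lengths. Let $(\nabla\mathbf x)_i\in\R^2$ be the forward-difference gradient, and let $\mathcal X=\{\mathbf x:\max_i|(\nabla\mathbf x)_i|\le1\}$.

\begin{corollary}\label{cor}
\textit{Let $f$ be a localized target on $\R^2$ that is even in each variable, with $\sqrt f\in C^4$. There are $c,C>0$, depending only on $f$, such that
\begin{equation}
\frac c{d^2}\le\inf_{\lambda,R}\ \sup_{\mathbf x\in\mathcal X}\ \frac1n\Big|\lambda R(\mathbf x)-\sum_{i=1}^nf\big((\nabla\mathbf x)_i\big)\Big|\le\frac C{d^2}.
\end{equation}
The infimum runs over $\lambda>0$ and all models \eqref{eq:mfoe} of group size $d$, with any number and size of filters. Zero-mean filters of size $(2\times2)$ achieve the upper bound.}
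\end{corollary}

\subsection{Variants of the Model}

The model MFoE-$\ell_2$ of \cite{mfoe} uses the Moreau envelopes of the Euclidean norm, with $\|Q\|_2\le1$ and $\tau>1$. We compare it with a relaxation of \eqref{eq:expert}.

\begin{proposition}\label{prop}
\textit{(a) For MFoE-$\ell_2$, the error on a localized target $f$ is at least $\frac12\max f$ for every $d$. (b) If the constraint $\|Q\|_2^2\le\tau$ in \eqref{eq:expert} is replaced by the requirement that $\psi\ge0$ on $\R^N$, then the error vanishes for every target as soon as $d\ge N+3$.}
\end{proposition}

Thus, the $\ell_\infty$-norm allows a strong pattern to be penalized less than a weak copy of it, which the $\ell_2$-norm does not. The rate $d^{-2}$ is the price of a certificate of nonnegativity that holds on all of $\R^d$, including the responses that the filters never produce. Both statements of this section are proved in Appendix~\ref{sec:p4}.

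\section{Conclusion}

The constraints of the MFoE exclude no target in the limit of large groups, but they impose an error of exact order $d^{-2}$ on localized priors with a smooth square root. We have not estimated the number of experts needed to reach this error. Our results concern energies rather than reconstructions, so that they do not establish the cause of the performance gap between the two norms reported in \cite{mfoe}.

\appendix

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:p1}

Let $\widehat{\mathcal C}$ be the set of bounded Borel functions $F$ on $\mathbb B$ such that $\int F\dd\nu\le0$ for every finite signed measure $\nu$ that is nonpositive on $\mathcal C_{N,d}$. This convex cone is stable under orthogonal changes of variables, bounded pointwise limits, and integration of bounded Borel families against finite positive measures. By the Hahn--Banach theorem, $\err_d(f)$ is the supremum of $\int f\dd\nu$ over those $\nu$ of total variation at most one. Hence,
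\begin{equation}\label{eq:dual}
\err_d(f)\le\sup_{\mathbb B}|f-F|\qquad\text{for all }F\in\widehat{\mathcal C}.
\end{equation}

\noindent\textbf{An almost localized expert.} Let $B$ be the $C^1$ function that vanishes outside $[-4,6]$ and whose second derivative equals $\frac12$, $-\frac16$, $\frac1{12}$ on $(-4,-3)$, $(-3,2)$, $(2,6)$, respectively. It is a positive multiple of a quadratic B-spline. With $m=d-N\ge3$ and $a>4\delta>0$, we set
\begin{equation}\label{eq:profile}
p_{a,\delta}(t)=t^2\delta^2B\Big(\frac{1/t-a}\delta\Big)+\frac{(1-(a+6\delta)t)_+^2}{2m(m+1)},\qquad t>0.
\end{equation}
Let $V_\eta=\{x:x_1\ne0,\ |x_j|<\eta|x_1|\text{ for all }j\ge2\}$.

\begin{lemma}\label{lem:atom}
\textit{For every $\eta>0$, the function $\mathbf 1_{V_\eta}(x)\,p_{a,\delta}(|x_1|)$ belongs to $\widehat{\mathcal C}$.}
\end{lemma}

\noindent\textit{Proof.} Let $z=(a,4\delta,\delta,\delta,0,\dots,0)\in\R^{m+1}$ and $z'=(a,3\delta,3\delta,0,\dots,0)\in\R^m$. For $L>0$, define
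\[
W_Lx=\Big((L\mathbf 1+z)x_1,\ \tfrac{L+\sqrt L}\eta x_2,\ \dots,\ \tfrac{L+\sqrt L}\eta x_N\Big)\in\R^d.
\]
Take $\tau=1$, and let $Q$ be the identity except for the block
\begin{equation}\label{eq:block}
\frac16\begin{pmatrix}4&1&1\\4&1&1\\0&0&0\end{pmatrix}
\end{equation}
on the coordinates $2,3,4$. Then, $\|Q\|_\infty=\|Q\|_2=1$. Up to a permutation, $Q$ replaces $(L\mathbf 1+z)x_1$ by $((L\mathbf 1+z')x_1,0)$. It preserves the $\ell_\infty$-norm of $W_Lx$, so that the expert $\psi_L$ takes values in $[0,1/2]$ by \eqref{eq:rho}.

For $\mu=1$, the optimal $r$ in \eqref{eq:rho} lies within one of the largest magnitude. Entries of smaller magnitude than that do not affect $\rho_1$. If $x\notin V_\eta$, it follows that $\psi_L(x)=0$ for large $L$. If $x\in V_\eta$ and $L$ is large, then the last $N-1$ entries, the zero entry, and the constraint $r\ge0$ are all inactive. With $t=|x_1|$, the substitution of $t(L+r)$ for $r$ gives
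\[
\psi_L(x)=t^2(k_z-k_{z'})(1/t),\qquad k_z(s)=\min_{r\in\R}\Big(sr+\frac12\sum_i(z_i-r)_+^2\Big).
\]
The function $k_z$ is $C^1$, and $-1/k_z''$ is the number of entries above the minimizer. For $z$, this number goes from $1$ to $2$ at $s=a-4\delta$, to $4$ at $a+2\delta$, and to $m+1$ at $a+6\delta$. For $z'$, it goes from $1$ to $3$ at $a-3\delta$, and to $m$ at $a+6\delta$. Since $k_z=k_{z'}$ for $s\le a-4\delta$, two integrations give $\psi_L(x)=p_{a,\delta}(t)$. We let $L\to\infty$. $\square$

\medskip\noindent\textbf{A positive spline expansion.} Set $\delta_j=10^{-3}2^{-j}$.

\begin{lemma}\label{lem:spline}
\textit{Let $\phi\ge0$ be a $C^4$ function supported in $[1/2,2]$, with $|\phi^{(j)}|\le1$ for $0\le j\le4$. Then, $g=\phi^2$ is a uniform limit of finite sums
\[
\sum_j\int\delta_j^2B\Big(\frac{s-a}{\delta_j}\Big)c_j(a)\dd a,
\]
where the $c_j\ge0$ are supported in $[0.4,2.1]$ and $\sum_j\|c_j\|_{L_1}$ is bounded by an absolute constant.}
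\end{lemma}

\noindent\textit{Proof.} From $\phi\ge0$ and $|\phi''|\le1$, we get $\phi'^2\le2\phi$. Hence, $g^{1/4}$ is $1$-Lipschitz and $|g''|\le6\sqrt g$. Moreover, $|g^{(4)}|\le16$. Let $B_j$ be the probability density proportional to $B(\cdot/\delta_j)$, and let $\pi_j=B_j*B_j(-\,\cdot)$. This density is even, is supported in $[-10\delta_j,10\delta_j]$, and has variance $\sigma\delta_j^2$ for a constant $\sigma$. For a large absolute constant $A$, put
\[
b_j=g-\tfrac23\sigma\delta_j^2g''-A\delta_j^4,\qquad g_j=(b_j)_+.
\]
Then, $g_0=0$ and $g_j\to g$ uniformly. By Taylor's formula, $b_{j+1}-b_j*\pi_j=(\frac{15}{16}A+O(1))\delta_j^4$, which lies in $[0,A\delta_j^4]$. We claim that
\begin{equation}\label{eq:detail}
0\le y_{j+1}:=g_{j+1}-g_j*\pi_j\le A\delta_j^4.
\end{equation}
The upper bound follows from $g_j*\pi_j\ge(b_j*\pi_j)_+$. The lower bound at $s$ is clear if $b_j$ keeps one sign on $J=[s-10\delta_j,s+10\delta_j]$. Otherwise, $b_j$ has a zero in $J$, where $g=A\delta_j^4(1+O(A^{-1/2}))$ because $|g''|\le6\sqrt g$. Since $g^{1/4}$ is Lipschitz, $g=A\delta_j^4(1+O(A^{-1/4}))$ on all of $J$. Therefore, $g_j=O(A^{3/4}\delta_j^4)$ on $J$, while $b_{j+1}(s)\ge A\delta_j^4/2$. This proves \eqref{eq:detail}.

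By induction, $g_l*\pi_l=\sum_{j=1}^ly_j*\pi_j*\cdots*\pi_l$, and the left-hand side tends to $g$ uniformly. The $j$th term is the convolution of $B_j$ with a nonnegative function of size $O(\delta_j^4)$ that is supported in $[0.4,2.1]$. This gives the expansion with $c_j=O(\delta_j)$. $\square$

\medskip\noindent\textbf{Assembly.} Let $f=\phi^2$ with $\phi\ge0$ and $\|\phi\|_{\mathrm{rad}}=1$. Fix a smooth $\chi\ge0$, supported in $[1/2,2]$, with $\sum_{k\ge0}\chi(2^kt)^2=1$ on $(0,1]$. For a unit vector $u$, the function $\phi_k(s)=s\chi(1/s)\phi(2^{-k}u/s)$ has a $C^4$-norm of order at most $2^{-k}$, since $\phi(0)=0$. Moreover,
\[
f(tu)=\sum_{k\ge0}(2^kt)^2\,\phi_k^2\big(1/(2^kt)\big),\qquad0<t\le1.
\]
The second term of \eqref{eq:profile} is at most $m^{-2}$. By Lemma~\ref{lem:spline}, $t^2\phi_k^2(1/t)$ is thus within $O(4^{-k}m^{-2})$ of a positive mixture of the $p_{a,\delta}$, uniformly for $t>0$. Because $p_{a,\delta}(2^kt)=p_{2^ka,2^k\delta}(t)$, summation gives a positive mixture $p_u$ with $|p_u(t)-f(tu)|\le Cm^{-2}$ on $(0,1]$. By the uniform continuity of $f$ on $\mathbb B$, and after doubling $C$, we can take $u\mapsto p_u$ Borel with finitely many values.

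Let $O$ be a Haar-distributed orthogonal matrix and let $u=Oe_1$. By Lemma~\ref{lem:atom},
\[
F(x)=\frac{\mathbb E\big[\mathbf 1_{V_\eta}(O^Tx)\,p_u(|\langle u,x\rangle|)\big]}{\mathbb P(O^Te_1\in V_\eta)}
\]
belongs to $\widehat{\mathcal C}$, and $F(0)=0$. For $x\in\mathbb B\setminus\{0\}$, $F(x)$ is an average of numbers within $Cm^{-2}$ of $f(\langle u,x\rangle u)$, where $|x-\langle u,x\rangle u|\le\sqrt N\eta$. We apply \eqref{eq:dual} and let $\eta\to0$ to obtain the rate. Finally, any target $f$ is a uniform limit on $\mathbb B$ of squares of even mollifications of $(\sqrt f-\epsilon)_+$. This proves the first assertion. $\square$

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:p2}

We bound the defect $D$ at one point by its values elsewhere: on the same ray when the threshold $\theta_u$ stays away from zero (Lemma~\ref{lem:ray}), and on a fan of other rays otherwise (Lemma~\ref{lem:fan}). The constants hidden in $\lesssim$ never depend on $d$, $W$, $Q$, or $\tau$.

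\medskip\noindent\textbf{Splitting of the defect.} Let $w_i,v_k\in\R^2$ be the rows of $W$ and $QW$. Let $\kappa$ be the positive measure on pairs $(v,w)$ that puts the mass $|q_{ki}|/\tau$ at $(v_k,\sgn(q_{ki})w_i)$ and the mass $(1-\sum_i|q_{ki}|)/\tau$ at $(v_k,0)$. For an odd, possibly vector-valued function $g$ on $\R^2$, set
\begin{align}
\mathcal E(g)&=\sum_i|g(w_i)|^2+\int\big(|g(v)|^2-2\langle g(v),g(w)\rangle\big)\dd\kappa\label{eq:E}\\
&=\sum_i|g(w_i)|^2-\frac1\tau\sum_k\Big|\sum_iq_{ki}g(w_i)\Big|^2+\frac1\tau\sum_k\Big|g(v_k)-\sum_iq_{ki}g(w_i)\Big|^2.\notag
\end{align}
The spectral constraint gives $\mathcal E\ge0$, so that $\sqrt{\mathcal E}$ is a seminorm. We write $[g]=g(v)-g(w)$ and, for a symmetric set $\Omega\subset\R^2$,
\[
\mathcal D_\Omega(g)=\int_{\{v\in\Omega\}}|[g]|^2\dd\kappa.
\]
Composition with a $1$-Lipschitz map does not increase $\mathcal D_\Omega$.

Given $u$, we abbreviate $a=\langle u,v\rangle$, $b=\langle u,w\rangle$, and $F^u=F(\langle u,\cdot\rangle)$. Since $v_k=\sum_iq_{ki}w_i$, we have $\int S_r(a)(b-a)\dd\kappa=0$. It follows that
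\begin{equation}\label{eq:split}
D(u,r)=\mathcal E(S_r^u)+2\mathcal L(u,r),\qquad\mathcal L(u,r)=\int S_r(a)\,[P_r^u]\dd\kappa.
\end{equation}
The last integrand is nonnegative, so that $D$ dominates both terms. All our integrands are invariant under $(v,w)\mapsto(-v,-w)$. We may therefore assume that $a\ge0$ when we estimate them.

\begin{lemma}\label{lem:comp}
\textit{Let $g$ and $\varphi$ be odd and vanish outside $\Omega$, with $\varphi$ scalar and $|\varphi|\le\Delta|g|$. Then,
\[
|\mathcal E(\varphi)-\mathcal D_\Omega(\varphi)|\le\tfrac12\mathcal D_\Omega(\varphi)+32\Delta^2\big(\mathcal E(g)+\mathcal D_\Omega(g)\big).
\]}
\end{lemma}

\noindent\textit{Proof.} By rescaling $g$, we can assume that $\Delta=1/4$. Every odd $F$ that vanishes outside $\Omega$ satisfies $\mathcal E(F)=\mathcal D_\Omega(F)+\mathcal V(|F|^2)$, with the linear functional $\mathcal V(\Phi)=\sum_i\Phi(w_i)-\int_{\{v\in\Omega\}}\Phi(w)\dd\kappa$. Consider
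\[
F_\pm=g\sqrt{1\pm\min(\varphi^2/|g|^2,1/16)},
\]
with $F_\pm=0$ where $g=0$. Then, $|F_\pm|^2=|g|^2\pm\varphi^2$. As a function of $(g,\varphi)$, this expression is $1.1$-Lipschitz in $g$ and $15^{-1/2}$-Lipschitz in $\varphi$. Hence, $\mathcal D_\Omega(F_\pm)\le3\mathcal D_\Omega(g)+\frac12\mathcal D_\Omega(\varphi)$. The inequalities $\mathcal E(F_\pm)\ge0$ now give $|\mathcal V(\varphi^2)|\le\frac12\mathcal D_\Omega(\varphi)+\mathcal E(g)+2\mathcal D_\Omega(g)$. $\square$

\begin{lemma}\label{lem:ramp}
\textit{Suppose that $r_1$, $r_2-r_1$, and $r_3-r_2$ are all at least $\eta>0$. Let $g=(S_{r_2}-S_{r_3})/(r_3-r_2)$ and $\Omega=\{w:|\langle u,w\rangle|\ge r_2\}$. Then,
\[
\mathcal E(g^u)+\mathcal D_\Omega(g^u)\lesssim Y:=\eta^{-2}\sum_{j=1}^3D(u,r_j).
\]}
\end{lemma}

\noindent\textit{Proof.} Let $g_0=(S_{r_1}-S_{r_2})/(r_2-r_1)$, $F=(g_0,g)$, and $\tilde F(t)=\sgn(t)|F(t)|$. By \eqref{eq:split}, $\mathcal E(g^u)\le\mathcal E(F^u)\le4Y$. With $\Xi=\tilde F(a)\tilde F(b)-\langle F(a),F(b)\rangle$, \eqref{eq:E} gives
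\[
2\int\Xi\dd\kappa=\mathcal E(F^u)-\mathcal E(\tilde F^u)\le4Y.
\]
Recall that $a\ge0$. For $b<0$, we have $|\Xi|\le2g_0(a)$, and the integrand of $\mathcal L(u,r_1)$ is at least $\eta^2g_0(a)$. For $b\ge0$, we have $\Xi\ge0$. Thus, $\int_{\{b<0\}}g_0(a)\dd\kappa\le Y/2$ and $\int_{\{b\ge0\}}\Xi\dd\kappa\le3Y$. It remains to bound $[g^u]^2$ for $a\ge r_2$.
\begin{itemize}
\item If $b<0$, then $[g^u]^2\le4=4g_0(a)$.
\item If $0\le b<(r_1+r_2)/2$, then $[g^u]^2\le(a-r_2)/\eta$. This is at most $2\eta^{-2}$ times the integrand of $\mathcal L(u,r_2)$.
\item If $b\ge(r_1+r_2)/2$, then $F(a)=(1,g(a))$ and $F(b)=g_0(b)(1,g(b))$, with $g_0(b)\ge1/2$. The identity $(1+x^2)(1+y^2)-(1+xy)^2=(x-y)^2$ gives $[g^u]^2\le8\Xi$. $\square$
\end{itemize}

\begin{lemma}\label{lem:L}
\textit{For $0\le r'\le r\le T$ and $\varphi=P_T^u-P_{r'}^u$,
\[
\mathcal L(u,r)\le\mathcal L(u,r')+\mathcal L(u,T)+\int_{\{|a|>r\}}\min\big(2|a|,|[\varphi]|\big)^2\dd\kappa.
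\]}
\end{lemma}

\noindent\textit{Proof.} The integrand of $\mathcal L(u,r)$ vanishes unless $a>r>b$. In that case, we write it as
\[
S_T(a)[P_r^u]+(P_T-P_r)(a)\,[P_{r'}^u]+(P_T-P_r)(a)\,[P_r^u-P_{r'}^u].
\]
The first two terms are at most the integrands of $\mathcal L(u,T)$ and $\mathcal L(u,r')$. The functions $P_T-P_r$ and $P_r-P_{r'}$ are nondecreasing, and $(P_T-P_r)(b)\le0$. Both factors of the third term therefore lie between $0$ and $[\varphi]$. Both are also at most $2a$. $\square$

\medskip\noindent\textbf{Control along a ray.}

\begin{lemma}\label{lem:ray}
\textit{With $r_1,r_2,r_3,\eta$ as in Lemma~\ref{lem:ramp}, and for $r_3\le r\le T$,
\[
D(u,r)\lesssim D(u,T)+\Big(1+\frac{(T-r_3)^2}{\eta^2}\Big)\sum_{j=1}^3D(u,r_j).
\]}
\end{lemma}

\noindent\textit{Proof.} Let $X$ be the right-hand side, and take $g$ and $\Omega$ from Lemma~\ref{lem:ramp}. The functions $\varphi=S_{r_3}^u-S_T^u$ and $\varphi_r=S_r^u-S_T^u$ are bounded in magnitude by $(T-r_3)|g^u|$. Since $\mathcal E(\varphi)\lesssim X$, Lemma~\ref{lem:comp} gives $\mathcal D_\Omega(\varphi)\lesssim X$. As $\varphi_r=S_{r-r_3}\circ\varphi$, we get $\mathcal D_\Omega(\varphi_r)\lesssim X$, and Lemma~\ref{lem:comp} in turn gives $\mathcal E(\varphi_r)\lesssim X$. Hence, $\mathcal E(S_r^u)\lesssim X$. Lemma~\ref{lem:L} with $r'=r_3$ yields $\mathcal L(u,r)\lesssim X$. $\square$

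\medskip\noindent\textbf{Control by a fan of rays.}

\begin{lemma}\label{lem:fan}
\textit{Let $I\subset[-1,1]$ be an interval of length $\beta\in(0,1]$. Set $u_\alpha=(\alpha,1)$ and $\bar D(t)=\int_ID(u_\alpha,t)\dd\alpha$. For $|u|\le1/\beta$, $0<r\le T$, and $r_*>0$,
\[
D(u,r)\lesssim D(u,T)+\frac{T^2}{r_*^3}\int_0^{r_*}\bar D(t)\dd t+G(r),\qquad G(r)=\int_0^{r_*}\mathbf 1_{\{t\ge cr\}}\,\bar D(t)\frac{\mathrm dt}t.
\]
The constant $c>0$ and the implied constant depend only on $\beta$.}
\end{lemma}

\noindent\textit{Proof.} Let $\epsilon=\beta/200$, and let $I_0$ be the middle third of $I$. For $\ell>0$, write $\mathcal D_\ell$ for $\mathcal D_\Omega$ with $\Omega=\{|w|\ge\ell\}$, and set $A(\ell)=\int_{\epsilon\ell}^{9\ell}\bar D(t)\dd t/t$.

\textit{Step 1.} We show that
\begin{equation}\label{eq:step1}
\int_{I_0}\mathcal D_\ell(P_{8\ell}^{u_\alpha})\dd\alpha\lesssim A(\ell).
\end{equation}
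In this step, $a$ and $b$ refer to $u_\alpha$. We apply Lemma~\ref{lem:ramp} with $r_1\in[\epsilon\ell,2\epsilon\ell]$, $r_2\in[3\epsilon\ell,4\epsilon\ell]$, and $r_3\in[8\ell,9\ell]$. If $a\ge5\epsilon\ell$, then $|[P_{8\ell}^{u_\alpha}]|\lesssim\ell|[g^{u_\alpha}]|$. Indeed, this is immediate for $b\ge r_2$, while $[g^{u_\alpha}]\ge\epsilon/9$ for $b<r_2$. Averaging over the $r_j$ gives
\begin{equation}\label{eq:outside}
\int_I\int_{\{|a|\ge5\epsilon\ell\}}[P_{8\ell}^{u_\alpha}]^2\dd\kappa\dd\alpha\lesssim A(\ell).
\end{equation}
Now, fix $(v,w)$ with $|v|\ge\ell$, and suppose that $J=\{\alpha\in\R:|a|<5\epsilon\ell\}$ meets $I_0$. The first coordinate of $v$ then has magnitude at least $\ell/3$. Hence, the concentric interval $2J$ has length at most $60\epsilon$ and lies in $I$. On $2J$, we have $|a|\le\ell$, so that $|[P_{8\ell}^{u_\alpha}]|$ is comparable to $\min(\ell,|a-b|)$. Since $|a-b|$ is convex in $\alpha$, it is at least its supremum over $J$ on one of the two components of $2J\setminus J$. The integral of $[P_{8\ell}^{u_\alpha}]^2$ over $J$ is therefore at most a constant times that over $2J\setminus J$. Thus, \eqref{eq:outside} implies \eqref{eq:step1}.

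\textit{Step 2.} By averaging, there are $t_0\in[4\ell,8\ell]$ and $\alpha_1,\alpha_2$ in the first and last thirds of $I_0$ such that $y_j=u_{\alpha_j}$ satisfy
\begin{equation}\label{eq:two}
\mathcal D_\ell(P_{8\ell}^{y_j})+D(y_j,t_0)+D(y_j,t_0/2)\lesssim A(\ell),\qquad j=1,2.
\end{equation}
The basis $(y_1,y_2)$ has a condition number bounded in terms of $\beta$. For $|v|<2\ell$, we have $|[P_{8\ell}^{y_j}]|\ge\min(\ell,|\langle y_j,v-w\rangle|)$. Hence,
\begin{equation}\label{eq:annulus}
\int_{\{\ell\le|v|<2\ell\}}\min(\ell,|v-w|)^2\dd\kappa\lesssim A(\ell).
\end{equation}
Write $u=c_1y_1+c_2y_2$. There is $\Lambda\ge9$, depending only on $\beta$, with $|c_1|+|c_2|\le\Lambda/8$ and $|u|\le\Lambda$. For $t\ge\Lambda\ell$, consider
\[
g=\big(S_{t_0/2}^{y_j}-S_{t_0}^{y_j}\big)_{j=1,2},\qquad\varphi=S_t^u-\sum_jc_jS_{t_0}^{y_j}=\sum_jc_jP_{t_0}^{y_j}-P_t^u.
\]
The function $g$ vanishes for $|w|<\ell$, and $\mathcal E(g)+\mathcal D_\ell(g)\lesssim A(\ell)$ by \eqref{eq:two}. The function $\varphi$ vanishes where $\max_j|\langle y_j,w\rangle|\le t_0$. Elsewhere, $|g|\ge2\ell$ and $|\varphi|\le2t$. Lemma~\ref{lem:comp} thus applies with $\Delta=t/\ell$. We use the first expression of $\varphi$ in $\mathcal E$ and the second in $\mathcal D_\ell$. With \eqref{eq:two}, this gives, for all $t\ge\Lambda\ell$,
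\begin{equation}\label{eq:both}
\mathcal E(S_t^u)\lesssim\mathcal D_\ell(P_t^u)+(t/\ell)^2A(\ell),\qquad\mathcal D_\ell(P_t^u)\lesssim\mathcal E(S_t^u)+(t/\ell)^2A(\ell).
\end{equation}

\textit{Step 3.} Let $\ell_j=2^{-j}\min(r_*,T)/\Lambda$, and let $k\ge0$ be the first index with $\Lambda\ell_k\le r$. Put
\[
X=D(u,T)+(T/\ell_0)^2A(\ell_0)+\sum_{j=1}^kA(\ell_j).
\]
By \eqref{eq:both}, $\mathcal D_{\ell_0}(P_T^u)\lesssim X$. Consider the two quantities $|[P_r^u]|$ and $\min(2|a|,|[P_T^u]|)$, where $a=\langle u,v\rangle$. Both are at most $|[P_T^u]|$, which controls them on $\{|v|\ge\ell_0\}$. On $\{\ell_j\le|v|<2\ell_j\}$ with $1\le j\le k$, both are $\lesssim\min(\ell_j,|v-w|)$, because $r<2\Lambda\ell_j$. By \eqref{eq:annulus}, the integrals of their squares over $\{|v|\ge\ell_k\}$ are $\lesssim X$.

This set contains $\{|a|>r\}$. Since $\mathcal L(u,0)=0$, Lemma~\ref{lem:L} with $r'=0$ gives $\mathcal L(u,r)\lesssim X$. Moreover, $\mathcal D_{\ell_k}(P_r^u)\lesssim X$ and $(r/\ell_k)^2A(\ell_k)\lesssim X$, so that \eqref{eq:both} gives $\mathcal E(S_r^u)\lesssim X$. Hence, $D(u,r)\lesssim X$.

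Take $c=\epsilon/(2\Lambda)$. For $1\le j\le k$, the intervals $[\epsilon\ell_j,9\ell_j]$ lie in $[cr,r_*]$ and have bounded overlap, so that the sum in $X$ is $\lesssim G(r)$. The middle term of $X$ is $\lesssim T^2r_*^{-3}\int_0^{r_*}\bar D$ if $r_*\le T$, and $\lesssim G(r)$ otherwise. $\square$

\medskip\noindent\textbf{Proof of \eqref{eq:leak}.} From now on, constants may depend on $\gamma$. Let $Z=\int_{\mathbb B\setminus\mathcal A_\gamma}\psi$ and $\omega(u)=\|Wu\|_1$.

Suppose first that $\tau\le1/(16d)$. If $z=Wx$ satisfies $\|z\|_1\ge1$, the choice $y=z/\|z\|_1$ in the last formula of \eqref{eq:rho} gives $\rho_1(z)\ge|z|/(2\sqrt d)$. On the other hand, $\rho_\tau(Qz)\le|Qz|\le|z|/(4\sqrt d)$. Hence, $\rho_1(z)/2\le\psi(x)\le\rho_1(z)$. On the part of a ray where $\|z\|_1\le1$, $\psi$ is nondecreasing by \eqref{eq:ray}. Since $\rho_1$ is nondecreasing along rays, $\psi(x)\le2\psi(tx)$ for all $x$ and $t\ge1$. Comparison with the annulus $1-\gamma<|x|\le1$ proves \eqref{eq:leak}.

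Assume now that $\tau>1/(16d)$. Let $\bar s=1/\gamma$. For a unit vector $u$, let $\zeta(u)$ be the integral of $h_u$ over $[1,1+\gamma]\cup[\bar s,\bar s+7]$. In polar coordinates,
\begin{equation}\label{eq:polar}
\int\zeta(u)\dd u\lesssim Z,\qquad\int_{\mathcal A_\gamma}\psi\le\int_{\{|\langle u,e_1\rangle|\ge\gamma\}}\int_{1+\gamma}^{\bar s}h_u(s)\dd s\dd u.
\end{equation}
For each $u$ in the last integral, choose $s_0\in[1+\gamma/2,1+\gamma]$ with $h_u(s_0)\lesssim\zeta(u)$, and set $T=\theta_u(s_0)$. By \eqref{eq:ray}, $D(u,T)\lesssim\zeta(u)$. We distinguish three sets of directions.

\medskip\noindent\textbf{Case 1: $\omega(u)\le1+\gamma/2$.} For $s\ge s_0$, we have $\theta_u(s)=0$, and hence $h_u(s)\le h_u(s_0)\lesssim\zeta(u)$.

\medskip\noindent\textbf{Case 2: $\omega(u)\ge\bar s+6$.} Choose $s_3\in[\bar s,\bar s+1]$, $s_2\in[\bar s+2,\bar s+3]$, and $s_1\in[\bar s+4,\bar s+5]$ with $h_u(s_j)\le\zeta(u)$. By the slope bounds of Section~\ref{sec:rays}, the levels $r_j=\theta_u(s_j)$ satisfy the hypothesis of Lemma~\ref{lem:ray} with $\eta=1/d$, and $0\le T-r_3\le\bar s$. Thus, $D(u,r)\lesssim d^2\zeta(u)$ on $[r_3,T]$. The maximum of $h_u$ on $[s_0,s_3]$ is attained at an endpoint or at a critical point. At a critical point, \eqref{eq:ray} gives $\theta_u=\tilde\theta_u$ and $h_u=D(u,\theta_u)/2$. In either event, the maximum is $\lesssim d^2\zeta(u)$.

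\medskip\noindent\textbf{Case 3: the remaining directions.} Let $\mathcal U$ be their set, which we assume to contain some $\hat u$. We first construct a basis $(e',e)$ such that
\begin{itemize}
\item $\omega(e)=1$, $\omega(e')\lesssim1$, and $|e'|=1$;
\item a disk of radius $\gtrsim1$ centered at $e$ lies in $\mathbb B\setminus\mathcal A_\gamma$;
\item all $u\in\mathcal U$ have coordinates of magnitude $\lesssim1$ in this basis.
\end{itemize}
If $\omega(e_2)\ge1+\gamma/2$, take $e=e_2/\omega(e_2)$ and $e'=\hat u$. For $u=\xi e'+\xi'e\in\mathcal U$, we have $|\xi|\le1/\gamma$ and $|\xi'|\le\omega(u)+|\xi|\omega(\hat u)$, as required. If $\omega(e_2)<1+\gamma/2$, then $\omega\lesssim|\cdot|$, because the seminorm $\omega$ is bounded on the well-conditioned basis $(\hat u,e_2)$. By continuity, there is $e$ with $\omega(e)=1$ and $|e|=1/(1+\gamma/2)$. We then take a unit vector $e'\perp e$.

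Let $J=|\det(e',e)|$. The sector $\{tu:0\le t\le1,\ u\in\mathcal U\}$ lies in a parallelogram of area $\lesssim J$, so that $\mathcal U$ has arc length $\lesssim J$.

Fix a small $\beta=\beta(\gamma)>0$, and define $r_0$ by $\Gamma(e,r_0)=1-\beta$. Then, $\int_0^{r_0}M(e,r)\dd r=\beta$ and $M\le d$, whereas
\[
\int_0^\infty\min\Big(d,\frac{\beta^3}{8d^2r^3}\Big)\dd r=\frac{3\beta}4.
\]
Hence, some $r_*\in(0,r_0]$ satisfies $M(e,r_*)\ge\beta^3/(8d^2r_*^3)$, and in particular $M(e,r_*)\ge1$. Let $u_\alpha=\alpha e'+e$. For one of the two choices $I=[0,\beta]$ and $I=[-\beta,0]$, at least half of the rows counted by $M(e,r_*)$ satisfy $|\langle w_i,u_\alpha\rangle|\ge|\langle w_i,e\rangle|$ for all $\alpha\in I$. For $\alpha\in I$ and $0\le r\le r_*$, we therefore have
\[
M(u_\alpha,r)\ge\tfrac12M(e,r_*),\qquad\Gamma(u_\alpha,r)=1+O(\beta).
\]
If $\beta$ is small enough, the points $x=u_\alpha/\Gamma(u_\alpha,r)$ lie in $\mathbb B\setminus\mathcal A_\gamma$. This parameterization is injective, with Jacobian $JM\Gamma^{-3}$, and $\psi(x)\ge D(u_\alpha,r)/(2\Gamma^2)$ by \eqref{eq:ray}. With $\bar D(r)=\int_ID(u_\alpha,r)\dd\alpha$, we obtain
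\begin{equation}\label{eq:mass}
\int_0^{r_*}\bar D(r)\dd r\lesssim\frac Z{J\,M(e,r_*)}\lesssim\frac ZJ\min(1,d^2r_*^3).
\end{equation}
An expert remains an expert after a linear change of variables, so that Lemma~\ref{lem:fan} applies in the basis $(e',e)$. For $u\in\mathcal U$, we have $T\le\omega(u)\lesssim1$. With \eqref{eq:mass} and Fubini's theorem, we get
\begin{equation}\label{eq:final}
D(u,r)\lesssim\zeta(u)+d^2Z/J+G(r)\quad(0<r\le T),\qquad\int_0^\infty G(r)\dd r\lesssim Z/J.
\end{equation}

Let $s\ge s_0$. If $\tilde\theta_u(s)\ge T$, then $h_u'\le0$ on $[s_0,s]$ and $h_u(s)\lesssim\zeta(u)$. If $\tilde\theta_u(s)=0$, then $h_u(s)\le D(u,0)/2\le\zeta(u)$, because $\theta_u=0$ on $[\bar s+6,\bar s+7]$. Otherwise, $h_u(s)\le D(u,\tilde\theta_u(s))/2$ is bounded by \eqref{eq:final}, and $|\tilde\theta_u'|\ge\tau/d\ge1/(16d^2)$. Consequently,
\[
\int_{1+\gamma}^{\bar s}h_u(s)\dd s\lesssim\zeta(u)+d^2Z/J.
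\]
Since $\mathcal U$ has length $\lesssim J$, this case contributes $\lesssim d^2Z$ to \eqref{eq:polar}, as do the other two. This proves \eqref{eq:leak}.

\medskip\noindent\textbf{The approximation error.} Let $f$ be supported in $\mathcal A_\gamma\subset\R^N$. We restrict it to a plane through the origin that contains $e_1$ and a point where $f>0$. Experts restrict to experts, and \eqref{eq:leak} extends to $\mathcal C_{2,d}$ by linearity. An approximation with error $\epsilon$ thus gives $\int f-\pi\epsilon\le C_\gamma d^2\pi\epsilon$, where the integral over the plane is positive. $\square$

\subsection{Proof of Theorem \ref{thm:fixed}}\label{sec:p3}

Theorem~\ref{thm:lower} settles $N\ge2$. For $N=1$, it suffices to treat $d=3$ and $d=2$.

\medskip\noindent\textbf{Three channels.} Take $W=(1,\sqrt2\delta,0)^T$ with $\delta$ small, $Qz=(z_1,z_2/\sqrt2,z_2/\sqrt2)$, and $\tau=1$. These parameters are admissible, and $QW=(1,\delta,\delta)^T$. For $0\le t\le1/(1+2\delta)$, both envelopes equal $t^2(1+2\delta^2)/2$. For $t\ge1/(1-\sqrt2\delta)$, both depend only on the first channel. Thus, $\psi$ vanishes on both ranges. It is not identically zero, by \eqref{eq:ray}, because $D(1,r)>0$ for $\delta<r<\sqrt2\delta$. If the target $f$ vanishes near zero, then
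\[
F(t)=\int_0^\infty\psi(t/r)f(r)\frac{\mathrm dr}r\Big/\int_0^\infty\psi(r)\frac{\mathrm dr}r
\]
belongs to $\widehat{\mathcal C}$ and tends to $f$ uniformly on $[-1,1]$ as $\delta\to0$. Such targets are dense, and we conclude by \eqref{eq:dual}.

\medskip\noindent\textbf{Two channels.} In $\R^2$, $\|z\|_\infty=(a_1+a_2)/2$ with $a_{1,2}=|z_1\pm z_2|$. The envelope separates in the rotated coordinates, which gives $s^2\rho_1(z/s)=\frac14\sum_j(a_j^2-(a_j-s)_+^2)$. Hence, $h(s)=s^2\psi(1/s)$ is a nonnegative $C^1$ quadratic spline with
\[
2h'''=\nu:=\delta_{a_1}+\delta_{a_2}-\tau(\delta_{b_1}+\delta_{b_2})
\]
on $(0,\infty)$, where $\delta_a$ now denotes a Dirac mass. Let $\epsilon=\int_{[1,2]\cup[3,4]}h$. Each of $[1,2]$ and $[3,4]$ contains a knot-free open interval of length $1/5$. At their midpoints $s_-$ and $s_+$, the values $h,h',h''$ are $O(\epsilon)$. Let $m_k=\int_{(s_-,s_+)}s^k\dd\nu$. Integration by parts gives
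\[
m_0,m_1,m_2=O(\epsilon),\qquad m_3=-12\int_{s_-}^{s_+}h+O(\epsilon).
\]
If at most three knots lie in $(s_-,s_+)$, we integrate a monic cubic with roots in $[1,4]$ that vanishes at them, and get $m_3=O(\epsilon)$. If all four do, then $m_0=2(1-\tau)$, so that $m_k=\sigma_k(a)-\sigma_k(b)+O(\epsilon)$, where $\sigma_k(a)=a_1^k+a_2^k$. The identity $2\sigma_3=3\sigma_1\sigma_2-\sigma_1^3$ again gives $m_3=O(\epsilon)$. Thus, $\int_2^3h\le C\int_{[1,2]\cup[3,4]}h$ with an absolute constant. This inequality passes to the closure of $\mathcal C_{1,2}$, and it fails for every nonzero target supported in $\{1/3\le|t|\le1/2\}$. $\square$

\subsection{Proofs of Corollary \ref{cor} and Proposition \ref{prop}}\label{sec:p4}

\noindent\textbf{Corollary \ref{cor}.} For the upper bound, we apply Theorem~\ref{thm:upper} with $N=2$ and sum the approximant over the pixels. Its filters are linear combinations of the two finite differences. The values $d<5$ are absorbed into $C$. For the lower bound, consider the images whose value at $(i_1,i_2)$ is $\frac12(a(-1)^{i_1}+b(-1)^{i_2})$, with $(a,b)\in\mathbb B$. Their gradients are $(\pm a,\pm b)$, so that the target energy equals $nf(a,b)$. For any filters, $\lambda R/n$ is an element of $\mathcal C_{2,d}$ as a function of $(a,b)$. Theorem~\ref{thm:lower} applies. $\square$

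\medskip\noindent\textbf{Proposition \ref{prop}(a).} Along the ray $tz$, $t>0$, the derivative of an $\ell_2$-based potential with $\mu=1$ is
\[
\min(t|z|^2,|z|)-\min(t|Qz|^2/\tau,|Qz|)\ge0.
\]
Every nonnegative combination $F$ of such experts therefore satisfies $F(x)\le F(x/|x|)$ on $\mathbb B\setminus\{0\}$. We take for $x$ a maximizer of $f$ and use $f(x/|x|)=0$. $\square$

\medskip\noindent\textbf{Proposition \ref{prop}(b).} In Lemma~\ref{lem:atom}, take $m=3$ and replace the last row of the block \eqref{eq:block} by $(0,0,L/(L+\delta))$. We still have $\|Q\|_\infty=1$, and $z'$ becomes $(a,3\delta,3\delta,0)$. The function
\[
(4-r)_+^2+2(1-r)_+^2-2(3-r)_+^2-(-r)_+^2
\]
equals $0$, $r^2$, $2-(r-2)^2$, $(4-r)^2$, and $0$ on the successive intervals with breakpoints $0,1,3,4$. It is thus nonnegative. Hence, $D\ge0$, and $\psi_L\ge0$ on $\R^N$ by \eqref{eq:rho}. Since $z$ and $z'$ now have the same number of entries, the second term of \eqref{eq:profile} disappears. It was the only error in Appendix~\ref{sec:p1} that could not be made arbitrarily small. $\square$

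\end{document}
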